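# The Filter Rank Needed by Polynomial Expansion Detectors in Strongly Correlated Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial expansion detector of rank $L$ replaces the matrix inverse of the linear minimum mean square error (LMMSE) detector by a polynomial of degree below $L$. Its appeal is that $L$ can usually stay bounded as the number $N$ of antennas grows. We show that this fails in the extended Jakes model on which Hoydis, Debbah and Kobayashi tested their detector. We assume Rayleigh fading, a fixed noise level and a number of users proportional to $N$, and take limits in probability. The rank threshold is of order $N^{1/5}$ for weights optimized on each channel realization, and $(N/\ln N)^{1/4}$ for weights precomputed from the channel statistics. For ranks of smaller order, the best signal-to-interference-plus-noise ratio (SINR) tends to zero, and we find its exact asymptotics. For ranks of larger order, suitable weights attain the LMMSE SINR, which stays bounded away from zero. Over all correlation matrices of trace $N$, the worst-case thresholds are $N^{1/3}$ and $(N/\ln N)^{1/2}$.

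## I. Introduction

Polynomial expansion detectors [2] save computation in two ways: they use few stages, and their weights can be computed before the channel is observed. Hoydis, Debbah and Kobayashi [1] extended this design to channels in which every user has its own correlation matrix. Their theorems assume that these matrices have bounded spectral norms. We determine how much of each saving survives without that assumption.

The received vector is $y=Hx+n\in\mathbb C^N$, with $\mathbb E xx^*=I_K$ and $n\sim\mathcal{CN}(0,\sigma^2I_N)$. The columns of $H$ are
$$h_j=K^{-1/2}\Theta_j^{1/2}w_j,\qquad \Theta_j\succeq0,\qquad \operatorname{tr}\Theta_j=N,$$
where $W=[w_1\cdots w_K]$ has independent $\mathcal{CN}(0,1)$ entries and is independent of the $\Theta_j$. Throughout, $\sigma^2>0$ is fixed and $N/K\to c\in(0,\infty)$. We study user 1 in two settings.

*Extended Jakes model:* This is the model of [1, Sec. V]:
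$$[\Theta_j]_{kl}=\frac1{\Delta_j}\int_{-a_j}^{b_j}e^{4\pi \mathrm i(k-l)\cos\phi}\,d\phi,\qquad \Delta_j=a_j+b_j .$$
We fix $a_1,b_1\in(0,\pi)$. The other angles are independent and uniform on $[0,\pi]$, and probabilities refer to these angles and to $W$. Every angular interval contains the endfire direction $\phi=0$. As a result, $\|\Theta_1\|$ is of order $\sqrt N$, and the model lies outside the hypotheses of the theorems in [1].

*Arbitrary correlation:* The $\Theta_j$ are any deterministic nonnegative definite matrices of trace $N$.

With $B=HH^*$, a detector of rank $L$ outputs $h_1^*p(B)y$, where $\deg p<L$. The coefficients of $p$ are its weights. We obtain the following thresholds on $L$.

| | Adaptive weights | Precomputed weights |
|---|---|---|
| Extended Jakes model | $N^{1/5}$ | $(N/\ln N)^{1/4}$ |
| Worst correlation | $N^{1/3}$ | $(N/\ln N)^{1/2}$ |

Precomputed weights go back to Müller and Verdú [3] and were developed further in [1], [6], [7]. Honig and Xiao [4] and Loubaton and Hachem [5] showed, for models with compactly supported limiting spectra, that the required rank does not grow with the system size.

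The closest work on growing ranks is in numerical linear algebra. Removing large eigenvalues by zeros of a polynomial is the method of Axelsson and Lindskog [8]. Spielman and Woo [9] used it to obtain a cube-root iteration bound from a trace bound, and our adaptive construction is theirs. Velikanov and Yarotsky [10] proved tight rates for conjugate gradients and for predefined schedules under power-law spectra. After rescaling, their rates suggest the exponents $1/5$ and $1/4$. Their lower bounds, however, use specially constructed operators. Musco, Musco and Sidford [12], following Greenbaum [11], studied polynomials that must work on tiny intervals around the eigenvalues. For a constructed spectrum, they proved a degree bound of order the fifth root of the condition number. Worst-case bounds for general matrix–vector algorithms are given in [13].

Our lower bounds differ in two respects. First, they concern the SINR of one user on a prescribed random channel, and in the Jakes model they give its leading constant. Second, precomputed weights may use all the correlation matrices, which locate the largest eigenvalues of $B$ to polynomially small relative error. We show that the remaining uncertainty in a single number, $\|W\|_F$, forces the larger threshold.

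Section II fixes notation and recalls known tools. Section III states the thresholds. Section IV reduces the results on the Jakes model to four lemmas, and Section V concludes.

## II. Related Results

The rank $L=L(N)\le N$ is a deterministic sequence. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order. The constants $C$, and those implicit in $\lesssim$ and $\gtrsim$, do not depend on $N$, $L$ or any running index. A variable that is $O_P(1)$ may be infinite on an event of vanishing probability.

**Definition 1 (Spectral measure and SINR).** Let $h=h_1$, and define the measure $\nu$ by $\int g\,d\nu=h^*g(B)h$. Its mass is $\|h\|^2$. The SINR $\gamma(p)$ of user 1 is given by
$$\frac{\gamma(p)}{1+\gamma(p)}=\frac{\left|\int p\,d\nu\right|^2}{\int(x+\sigma^2)|p(x)|^2\,d\nu(x)},\tag{1}$$
with $0/0=0$. Over all functions $p$, the maximum is attained by $1/(x+\sigma^2)$. It is denoted $\gamma^{\rm LMMSE}$, and is at most $\|h\|^2/\sigma^2$.

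**Definition 2 (Adaptive and precomputed weights).** Let $\gamma_L^{\rm ad}=\max_{\deg p<L}\gamma(p)$. A *precomputed rule* is a list of at most $N^A$ polynomials of degree below $L$, depending measurably on $\Theta_1,\dots,\Theta_K$ and $\sigma^2$ only. Here $A\ge0$ is any fixed constant. We write $\gamma^{\rm pre}_L$ for the largest $\gamma(p)$ in the list.

The weights $\overline{\mathbf w}$ of [1] form a precomputed rule with $A=0$. Positive $A$ allows $O(\ln N)$ bits of arbitrary information about $H$ to enter the choice of weights.

**Theorem 1 (Special case of [14, Theorem 4]).** *Let $Z_j\in\mathbb C^N$ be independent and centered, with finite fourth moments. Let $S=\sum_jZ_j$ and $\Lambda=\sup_{\|u\|=1}\sum_j\mathbb E|u^*Z_j|^2$. There is an absolute constant $C$ such that, for $z>0$,*
$$\mathbb P\big(\|S\|\ge2\mathbb E\|S\|+z\big)\le e^{-z^2/(3\Lambda)}+Cz^{-4}\sum_j\mathbb E\|Z_j\|^4 .$$

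We also use three classical facts [15].

- The Chebyshev polynomials satisfy $T_k\circ T_m=T_{km}$, $T_m(1+x)\ge1+m^2x$ for $x\ge0$, and $|T_m(x)|\le(2\max\{1,|x|\})^m$ for real $x$.
- A polynomial of degree at most $m$ that is bounded by 1 on $[-1,1]$ is bounded by $|T_m|$ on the rest of the real line.
- A trigonometric polynomial $\varphi$ of degree at most $n$ satisfies Bernstein's inequality $\|\varphi^{(m)}\|_\infty\le n^m\|\varphi\|_\infty$.

## III. Rank Thresholds

For the extended Jakes model, put
$$\Gamma=\frac{\pi c\,\Delta_1}{2\ln2}.$$

**Theorem 2 (Adaptive weights).** *In the extended Jakes model, $1/\gamma^{\rm LMMSE}=O_P(1)$, and the following limits hold in probability.*

1. *If $L^5/N\to0$, then $\gamma^{\rm ad}_L\,\ln(N/L^5)\to\Gamma$.*
2. *If $L^5/N\to\infty$, then $\gamma_L^{\rm ad}/\gamma^{\rm LMMSE}\to1$.*

**Theorem 3 (Precomputed weights).** *Consider the extended Jakes model.*

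1. *If $L^4\ln N/N\to0$, then every precomputed rule satisfies*
$$\gamma_L^{\rm pre}\,\ln\frac{N}{L^4\ln N}\le\Gamma+o_P(1).$$
*Some rule consisting of one polynomial attains $\Gamma+o_P(1)$.*
2. *If $L^4\ln N/N\to\infty$, then some rule consisting of one polynomial has $\gamma_L^{\rm pre}/\gamma^{\rm LMMSE}\to1$ in probability.*

*Remark 1.* The matched filter ($L=1$) has SINR asymptotic to $\Gamma/\ln N$. With $L=\lfloor N^\alpha\rfloor$, the best improvement over it is the constant factor $1/(1-5\alpha)$ for adaptive weights and $\alpha<1/5$. For precomputed weights and $\alpha<1/4$, the factor is $1/(1-4\alpha)$. For $1/5<\alpha<1/4$, adaptive weights attain the LMMSE SINR, while the SINR of every precomputed rule vanishes.

*Remark 2.* The converse in Theorem 3 covers the weights of [1]. Achievability uses different weights, and we do not claim it for those of [1]. The results are asymptotic and do not conflict with the simulations of [1], where $N=100$ and $N^{1/5}\approx2.5$.

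If only the power normalization is kept, both thresholds increase.

**Theorem 4 (Worst correlation).**

1. *For arbitrary correlation, $\gamma_L^{\rm ad}/\gamma^{\rm LMMSE}\to1$ in probability if $L/N^{1/3}\to\infty$. The same holds for a suitable single precomputed polynomial if $L/\sqrt{N/\ln N}\to\infty$.*
2. *There are circulant matrices $\Theta\succeq0$ with unit diagonal such that, when all $\Theta_j=\Theta$, we have $1/\gamma^{\rm LMMSE}=O_P(1)$ and*
$$\gamma_L^{\rm ad}=O_P\big(L/N^{1/3}\big)\quad\text{if }L=o(N^{1/3}),$$
$$\gamma_L^{\rm pre}=O_P\big(L/\sqrt{N/\ln N}\big)\quad\text{for every rule, if }L=o\big(\sqrt{N/\ln N}\big).$$

*Remark 3.* The lower bounds concern polynomials in $B$ and do not cover preconditioned detectors. Indeed, Appendix A shows that in both examples a fixed projection followed by a matched filter has a nonvanishing SINR.

## IV. Asymptotic Performance Analysis

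The four lemmas of this section, and Theorem 4, are proved in the appendix. The first lemma measures the interference carried by eigenvalues up to about $s$. Let
$$\psi_s(x)=\frac{sx}{s+x},\qquad \Psi(s)=\int\psi_s\,d\nu .$$

**Lemma 1.** *In the extended Jakes model, $\|h\|^2\to c$ in probability. If $s\to\infty$ is deterministic and $s=O(\sqrt N)$, then*
$$\Psi(s)=(1+o_P(1))\,c^2\,\Gamma^{-1}\ln (s^2).$$

The second lemma says that a polynomial can imitate an LMMSE detector tuned to a sufficiently large noise level $s$.

**Lemma 2.** *Let $\beta=1/2$ in the extended Jakes model and $\beta=1$ for arbitrary correlation. In the adaptive case let $R=(N/L)^\beta$. In the precomputed case assume $L\ge\ln N$ and let $R=(N/\ln N)^\beta$. There is $Y=O_P(1)$ such that, for each $s>0$, some real polynomial $p$ of degree below $L$ satisfies*
$$|(x+s)p(x)-1|\le \frac{YR}{L^2s}\quad\text{at every eigenvalue $x$ of $B$.}$$
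*In the precomputed case $p$ is nonrandom.*

The converses rest on the third lemma. It says that a filter with bounded output power is bounded on a large complex disc. Such a filter is almost constant near the origin, where the signal energy lies.

**Lemma 3.** *Let $\Theta_1$ be deterministic and let $\Theta_2,\dots,\Theta_K$ be i.i.d. with mean $\Theta$. Take deterministic parameters $\Omega\le\sqrt N$ and $M\ge1$, and assume that $\tau:=\Omega/(2000L)\to\infty$. For $1\le l\le2000L$, let $\omega_l=l\tau$ and let $\tau\le\delta_l\le\omega_l$.*

*Suppose that for each $l$ there is a deterministic orthonormal family $V_l$ with $|V_l|\,\omega_l^4/N\gtrsim M/l$, whose members $v$ satisfy*

- (P1) $\|(\Theta-\omega_l^2)v\|\le\omega_l\delta_l/100$,
- (P2) $\mathbb E\big[\|\Theta_2\|\,v^*\Theta_2v\big]\lesssim\omega_l^2N/\ln N$,
- (P3) $u^*\Theta_1u\gtrsim\omega_l^2$ *whenever* $\|u-v\|\le1/4$.

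*Then there is $Y=O_P(1)$ such that*
$$\max_{z\in\mathbb C,\ |z|\le\tau^2}|p(z)|^2\le\frac YM\int x|p(x)|^2\,d\nu(x)\tag{2}$$
*holds in each of the following cases:*

*(a) for all $p$ of degree below $L$, if $\delta_l=\tau$ for all $l$;*

*(b) for all $p$ in a given precomputed rule, if for all $l$*
$$\delta_l\le\max\Big\{\tau,\ \frac{\varepsilon_0\,\omega_l^2}{\Omega\ln N}\Big\},\qquad \varepsilon_0=\frac1{1000(A+7)}.\tag{3}$$

**Lemma 4.** *In the extended Jakes model, fix $A$ and a sufficiently small constant $\varepsilon>0$. Provided that $\tau\to\infty$, the hypotheses of Lemma 3 hold with $M=1$: in case (a) with $\Omega=\varepsilon(N/L)^{1/4}$, and in case (b) with $\Omega=\varepsilon(N/\ln N)^{1/4}$.*

*Proof of Theorems 2 and 3.* The lower bound on $\gamma^{\rm LMMSE}$ is proved in Appendix A.

*Converse.* Let $X=\tau^2$, with $\tau$ from Lemma 4. Then $X\to\infty$ and $X\le\sqrt N$. Moreover, $X^2$ is a constant multiple of $N/L^5$ or of $N/(L^4\ln N)$, respectively. Put $X'=X/\ln X$ and $s=X'/\ln X$. Since $\psi_s\le\min\{x,s\}$, and $\psi_{X'}\ge X'/2$ beyond $X'$, Lemma 1 gives
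$$V:=\int_{[0,X']}x\,d\nu\ \ge\ \Psi(s)-\frac{2\Psi(X')}{\ln X}=(1+o_P(1))\frac{c^2}{\Gamma}\ln (X^2).$$

Normalize $p$ so that the denominator in (1) equals 1. Then $\min_{[0,X']}|p|\le V^{-1/2}$. By (2) and the Schwarz lemma, $|p(x)-p(0)|\le2\sqrt Y/\ln X$ on $[0,X']$. Using Cauchy–Schwarz on $(X',\infty)$, we get
$$\Big|\int p\,d\nu\Big|\le\|h\|^2\Big(V^{-1/2}+\frac{4\sqrt Y}{\ln X}\Big)+\frac{\|h\|}{\sqrt{X'}} .$$
Hence $\gamma(p)\le(\Gamma+o_P(1))/\ln (X^2)$, uniformly over the admissible $p$.

*Achievability above the thresholds.* Here $R/L^2\to0$. Apply Lemma 2 with $s=\sigma^2$. Its error $\eta$ is $o_P(1)$, and the ratio (1) is at least $(1-\eta)^2/(1+\eta)^2$ times its maximum. Since $\gamma^{\rm LMMSE}=O_P(1)$, it follows that $\gamma(p)/\gamma^{\rm LMMSE}\to1$.

*Achievability below the thresholds.* Take $s=C_2R/L^2$ with a constant $C_2$, so that $s\to\infty$ and $s=O(\sqrt N)$. On the event $\eta:=Y/C_2<1$,
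$$s\int p\,d\nu\ge(1-\eta)\Big(\|h\|^2-\frac{\Psi(s)}s\Big),$$
$$s^2\int(x+\sigma^2)p^2\,d\nu\le(1+\eta)^2\big(\Psi(s)+\sigma^2\|h\|^2\big).$$
Lemma 1 gives $\gamma(p)\ln(R^2/L^4)\ge\Gamma(1-\eta)^2/(1+\eta)^2-o_P(1)$. Letting $C_2\to\infty$ sufficiently slowly proves the claim.

The remaining case is that of precomputed weights with $L<\ln N$. There we use $p=1$. It attains the limit by the adaptive result for $L=1$, because $\ln(N/(L^4\ln N))\sim\ln N$. ∎

## V. Conclusion

The bounded-norm assumption of [1] cannot simply be dropped from the design of polynomial expansion detectors. On the channel simulated there, the rank must grow as a power of $N$, and precomputing the weights increases that power. For Rayleigh fading at a fixed noise level and load, we have found both thresholds up to constant factors, the exact asymptotic SINR at ranks of smaller order, and the worst-case thresholds under a power constraint alone.

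## Appendix

### A. Preliminaries

*Gaussian estimates.* Let $Q=\mathbb EB$ and $D=B-Q=\sum_jD_j$, where $D_j=h_jh_j^*-\mathbb Eh_jh_j^*$. All fixed moments of $\|h_j\|$ are bounded, also conditionally on $\Theta_j$. Moreover,
$$\mathbb E[\|h_j\|^2h_jh_j^*\mid\Theta_j]=K^{-2}(N\Theta_j+\Theta_j^2)\preceq2NK^{-2}\Theta_j .$$
By independence and $\operatorname{tr}(D_jD_k)^2\le\operatorname{tr}D_j^2D_k^2$,
$$\mathbb ED^2\preceq CQ,\qquad \mathbb E\operatorname{tr}D^4\le CN+3\operatorname{tr}(\mathbb ED^2)^2\le CN\|Q\|.\tag{4}$$
The first bound also holds with $B':=B-hh^*$ in place of $B$.

For a deterministic projection $\Pi$, the variable $U=h^*\Pi h$ is a sum of independent exponential variables, with means $\mu_i$ say. If $\mathbb EU>0$, the exponential Markov inequality gives
$$\mathbb P(U\le\eta\,\mathbb EU)\le e\prod_i\Big(1+\frac{\mu_i}{\eta\,\mathbb EU}\Big)^{-1}\le e\eta .\tag{5}$$

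*The Jakes symbols.* For $g$ on $(-\frac12,\frac12]$, let $[\mathcal T(g)]_{kl}=\int g(\xi)e^{-2\pi\mathrm i(k-l)\xi}d\xi$. Substituting $\zeta=2-2\cos\phi$ shows that $\Theta_j=\mathcal T(f_j)$, where $f_j$ is the 1-periodization of
$$\frac{\mathbf 1\{\phi\le a_j\}+\mathbf 1\{\phi\le b_j\}}{\Delta_j\sqrt{\zeta(4-\zeta)}},\qquad 0<\zeta<4,\quad \phi=\arccos(1-\zeta/2).$$
For $j\ge2$,
$$\mathbb E\frac{\mathbf 1\{\phi\le b_j\}}{\Delta_j}=\frac1{\pi^2}\int_\phi^\pi\ln\Big(1+\frac\pi b\Big)db .$$
This is $\kappa+O(\phi\ln(1/\phi))$ near $0$, where $\kappa=(2\ln2)/\pi$, and it is $O(\pi-\phi)$ near $\pi$. Put $f=\mathbb Ef_2$ and $\Theta=\mathcal T(f)$, and let $\xi_+^{-1/2}$ vanish for $\xi\le0$. Then
$$f_j\le \frac{C}{\Delta_j|\xi|^{1/2}},\qquad f_1=\frac{\xi_+^{-1/2}}{\Delta_1}+O(1),\qquad f=\kappa\,\xi_+^{-1/2}+O\Big(\ln\frac1{|\xi|}\Big).\tag{6}$$
Note that $\Gamma=c\Delta_1/\kappa$.

If $0\le g\le b|\xi|^{-1/2}$, then $\int(g-\lambda)_+\le2b^2/\lambda$ for every $\lambda>0$. Hence, with $S_\lambda=\mathcal T((g-\lambda)_+)\succeq0$,
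$$\mathcal T(g)\preceq\lambda I+S_\lambda,\qquad \operatorname{tr}S_\lambda\le\frac{2b^2N}\lambda,\qquad \lambda_i(\mathcal T(g))\le3b\sqrt{N/i}.\tag{7}$$
The last bound follows from the first two with $\lambda=b\sqrt{N/i}$. Testing with the all-ones vector shows conversely that $\|\Theta_1\|\gtrsim\sqrt N$.

*The LMMSE SINR.* Let $\Pi$ project onto the eigenvectors of $\Theta$ with eigenvalue at most a constant $C_3$. The rank of $I-\Pi$ is at most $N/C_3$, so (7) gives $\operatorname{tr}\Theta_1(I-\Pi)\le CN/\sqrt{C_3}$. Thus $\operatorname{tr}\Theta_1\Pi\ge N/2$ for large $C_3$, and $\|\Pi h\|^{-2}=O_P(1)$ by (5). Also $\mathbb E[h^*\Pi B'\Pi h\mid h]\le C_3\|\Pi h\|^2$. Comparing with the filter $\Pi h$, we obtain
$$\frac1{\gamma^{\rm LMMSE}}\le\frac{h^*\Pi(B'+\sigma^2)\Pi h}{\|\Pi h\|^4}=O_P(1).\tag{8}$$

### B. Proof of Lemma 1

The mean of $\|h\|^2$ is $N/K$, and its variance is $K^{-2}\operatorname{tr}\Theta_1^2=O(N^{-1/2})$. This proves the first claim.

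*Fluctuations.* We have $\psi_s(x)=s-s^2/(s+x)$. By the Sherman–Morrison formula, adding $h_jh_j^*$ to a nonnegative matrix increases its image under $\psi_s$ by a nonnegative matrix of trace at most $\|h_j\|^2$. In particular, $\Psi(s)=h^*\psi_s(B')h+O_P(1)$.

Let $Z=K^{-1}\operatorname{tr}\Theta_1\psi_s(B')$. Given $B'$, the quadratic form $h^*\psi_s(B')h$ has mean $Z$ and variance at most $s\|\Theta_1\|Z/K\le CZ$. Deleting column $j$ changes $Z$ by at most $\|\Theta_1\|\|h_j\|^2/K$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z=O(1)$. It remains to find $\mathbb EZ$.

*Reduction to a Toeplitz trace.* Let $Q'=\mathbb EB'=(1-1/K)\Theta$, $D'=B'-Q'$ and $G=(s+Q')^{-1}$. The identity
$$(s+B')^{-1}=G-GD'G+GD'(s+B')^{-1}D'G$$
and (4) yield $0\preceq\psi_s(Q')-\mathbb E\psi_s(B')\preceq CsGQ'G\preceq CI$. Hence $\mathbb EZ=K^{-1}\operatorname{tr}\Theta_1\psi_s(\Theta)+O(1)$.

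Let $E=\psi_s(\Theta)-\mathcal T(\psi_s\circ f)$. The matrix
$$\begin{pmatrix}\mathcal T(s+f)&I\\ I&\mathcal T(1/(s+f))\end{pmatrix}$$
is nonnegative because its symbol is. Taking a Schur complement gives $E\succeq0$. Also $E\preceq sI$, and
$$\operatorname{tr}E\le N\int\frac{f^2}{s+f}\le \frac{CN\ln s}{s}.$$
Applying (7) to $\Theta_1$ with $\lambda=s/\sqrt{\ln s}$ gives $\operatorname{tr}\Theta_1E=O(N\sqrt{\ln s})$. Consequently,
$$\mathbb EZ=\frac NK\int(F_N*f_1)\,(\psi_s\circ f)+O(\sqrt{\ln s}),$$
where the Fejér kernel $F_N$ has integral 1 and satisfies $0\le F_N(\xi)\le\min\{N,1/(4N\xi^2)\}$.

*The integral.* Split the convolution at $\xi$ according to whether the argument of $f_1$ has modulus below $|\xi|/2$. The part below contributes at most $C|\xi|^{1/2}\min\{N,1/(N\xi^2)\}$. On the rest, $f_1\le C|\xi|^{-1/2}$. Thus $F_N*f_1\le C|\xi|^{-1/2}$ everywhere. The same splitting shows that $F_N*f_1\sim\Delta_1^{-1}\xi^{-1/2}$ when $\xi\to0^+$ and $N\xi\to\infty$.

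On $s^{-2}\ln s\le\xi\le1/\ln s$, the integrand is therefore uniformly asymptotic to $\kappa/(\Delta_1\xi)$. Here we use $s=O(\sqrt N)$. By (6), the range $\xi<s^{-2}$ contributes $O(1)$, and the other ranges contribute $O(\ln\ln s)$. So $\mathbb EZ\sim(c\kappa/\Delta_1)\ln(s^2)$, as claimed. ∎

### C. Proof of Lemma 2

It suffices to find a polynomial $r$ of degree at most $L$, with $r(-s)=1$, that is small on the spectrum of $B$. We then take $p=(1-r)/(x+s)$.

Write $\lambda_i=\lambda_i(B)$ and $\bar\lambda_i=\lambda_i(Q)$. By (7), or by $\operatorname{tr}Q=N$, we have $\bar\lambda_i\le C_0(N/i)^\beta$.

*Adaptive case.* Let $m=\lfloor L/2\rfloor$ and $S=1+\lambda_{m+1}$. Weyl's inequality gives $\lambda_{i+j-1}\le\bar\lambda_i+\|D\|_F/\sqrt j$. Take $i,j\ge(m+1)/2$ with $i+j=m+2$. By (4), $S=O_P(R)$. Put
$$r(x)=\frac{T_{L-m}(1-2x/S)}{T_{L-m}(1+2s/S)}\prod_{i\le m}\frac{\lambda_i-x}{\lambda_i+s}.$$
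This vanishes at the $m$ largest eigenvalues. At the others its modulus is at most $2S/(L^2s)$.

*Precomputed case.* Let $m=\lfloor(\ln N)/50\rfloor$ and $S=C_0(N/m)^\beta=O(R)$. By (4), $\|D\|=O_P(N^{(1+\beta)/4})=O_P(N^{\beta-1/8})$. So, with probability tending to one, $|\lambda_i-\bar\lambda_i|\le SN^{-1/10}$ for all $i$.

If $\bar\lambda_i>S$, then $i<m$ and $\bar\lambda_i\le Sm/i$. Define
$$u(x)=T_m(1-x/S)\prod_{i:\,\bar\lambda_i>S}(1-x/\bar\lambda_i)^{n_i},\qquad n_i=\lceil\ln(4m/i)\rceil .$$
Since $\sum_{i\le m}\ln(m/i)\le m$, we have $\deg u\le5m$.

On $[0,2S]$ we have $|u|\le1$, and this covers all $\lambda_i$ with $\bar\lambda_i\le S$. For the other indices, $\lambda_i\le2Sm/i$ and $|1-\lambda_i/\bar\lambda_i|\le N^{-1/10}$. Therefore
$$|u(\lambda_i)|\le(4m/i)^{5m}N^{-n_i/10}\le(4m/i)^{5m-(\ln N)/10}\le1 .$$

Take $k=\lfloor L/(5m)\rfloor\ge L/(10m)$ and $r(x)=T_k(u(x))/T_k(u(-s))$. The numerator is bounded by 1 on the spectrum. Since $u(-s)\ge T_m(1+s/S)$, the denominator is at least $T_{km}(1+s/S)\ge L^2s/(100S)$. ∎

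### D. A sampling inequality

The following deterministic statement is the core of Lemma 3.

**Lemma 5.** *Let $N$ be large, $\Omega\le\sqrt N$, $\tau=\Omega/(2000L)\ge1$ and $\omega_l=l\tau$. Let $\delta_l\ge\tau$ satisfy (3). Let $\mu$ be a finite measure on $[0,\infty)$, supported on at most $N$ points, such that for some $M_0>0$*
$$\int_{|\sqrt x-\omega_l|\le\delta_l}x\,d\mu(x)\ge M_0\,l^{-4},\qquad 1\le l\le2000L.\tag{9}$$
*Then each $p$ of degree below $L$ satisfies*
$$\max_{|z|\le\tau^2}|p(z)|^2\le\frac C{M_0}\int x\,|p(t^2x)|^2\,d\mu(x)$$
*for all $t\in[1-1/\Omega,1+1/\Omega]$ outside a set of Lebesgue measure at most $N^{-A-2}$. This set may depend on $p$ and $\mu$. It is empty if $\delta_l=\tau$ for all $l$.*

*Proof.* Assume $p\neq0$. Write $y=\sin\theta$, and set
$$\chi(y)=(1-y^2)^{40L}\Big(\frac{\sin L\theta}{L\sin\theta}\Big)^2,\qquad \varphi(y)=p(\Omega^2y^2)\,\chi(y).$$
Both are even polynomials in $y$, and trigonometric polynomials in $\theta$ of degree at most $n=84L$. We have $\chi(0)=1$ and, on $[-1,1]$,
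$$0\le\chi(y)\le\min\{1,(Ly)^{-2}\}\,e^{-40Ly^2}.\tag{10}$$
Let $\Phi=\max_{[-1,1]}|\varphi|$.

If $|z|\le\tau^2$, then $z=\Omega^2\sin^2\theta$ for a complex $\theta$ with $n|\theta|\le0.1$. Taylor's series and Bernstein's inequality give $|\varphi|\le e^{0.1}\Phi$ and $|\chi-1|\le e^{0.1}-1$ there. Hence $|p(z)|\le2\Phi$. It remains to prove that
$$\int x|p(t^2x)|^2d\mu\gtrsim M_0\Phi^2.\tag{11}$$

*Location of the maximum.* The polynomial $\varphi/(1-y^2)^{40L}$ has degree at most $4L$. Comparing it with a Chebyshev polynomial on $[-\frac14,\frac14]$ shows that, for $\frac12\le|y|\le1$,
$$|\varphi(y)|\le8^{4L}\Big(\frac34\cdot\frac{16}{15}\Big)^{40L}\Phi<\Phi .$$
So $\Phi$ is attained at some $y^\star=\sin\theta^\star\in[0,\frac12]$.

Let $l=\lfloor\Omega y^\star/\tau\rfloor+1$ and $y_l=\omega_l/\Omega$. Consider $\omega\ge0$ with $|\omega-\omega_l|\le\delta_l$, and $t$ with $|t-1|\le1/\Omega$. The point $y=t\omega/\Omega$ lies in $[0,\frac34]$, and with $\theta=\arcsin y$,
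$$|y-y_l|\le2\delta_l/\Omega,\qquad|\theta-\theta^\star|\le d:=6\delta_l/\Omega\le1 .$$

*Case $\delta_l=\tau$.* Here $nd<1/2$, so $|\varphi(y)|\ge\Phi/2$ by Bernstein's inequality. Since $Ly\ge(l-2)/2000$, (10) gives $|p(t^2\omega^2)|\gtrsim l^2\Phi$ for all these $\omega$ and $t$. Now (9) gives (11), with no exceptional $t$.

*Case $\delta_l>\tau$.* By (3), $y\ge y_l/2$ and $\omega\ge\omega_l/2\ge1/2$. By (9), we can fix $\omega$ with $\omega^2\mu(\{\omega^2\})\ge M_0/(Nl^4)$. Let $m=\lceil6nd\rceil$. Since $6nd>1$, we have $m\le12nd$, and (3) gives
$$(A+7)\,m\ln N\le10Ly_l^2 .\tag{12}$$
In particular, $m\le N/2$.

Let $\mathcal E$ be the set of admissible $t$ for which $|\varphi(t\omega/\Omega)|<N^{-(A+6)m}\Phi$. Suppose that its measure exceeds $N^{-A-2}$. Then it contains $m$ points at mutual distances at least $N^{-A-3}$. The corresponding angles have mutual distances at least $N^{-A-4}$, and lie within $d$ of $\theta^\star$.

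Interpolate $\varphi$ at these angles by an algebraic polynomial in $\theta$ of degree at most $m-1$. At $\theta^\star$, each Lagrange basis polynomial has modulus at most $N^{(A+4)m}$. By Bernstein's inequality, the interpolation error is at most $\Phi(nd)^m/m!\le(e/6)^m\Phi$. Thus
$$\Phi\le\big(mN^{-2m}+(e/6)^m\big)\Phi<\Phi,$$
which is a contradiction. So $\mathcal E$ has measure at most $N^{-A-2}$.

For $t\notin\mathcal E$, (10) and (12) give
$$|p(t^2\omega^2)|\gtrsim l^2e^{10Ly_l^2}N^{-(A+6)m}\Phi\ge l^2N\Phi .$$
The atom at $\omega^2$ alone now yields (11). ∎

### E. Proof of Lemma 3

Define $\nu'$ by $\int g\,d\nu'=h^*g(B')h$. Let
$$I_l'=\{x\ge0:|\sqrt x-\omega_l|\le\delta_l/4\},\qquad I_l=\{x\ge0:|\sqrt x-\omega_l|\le\delta_l/2\}.$$

*Step 1: approximate eigenvectors of $B'$.* Let $v\in V_l$. By (P1), $v^*\Theta v\le2\omega_l^2$. Apply Theorem 1 to $Z_j=D_jv$, $j\ge2$. By (4), $\mathbb E\|\sum_jZ_j\|\lesssim\omega_l$. Gaussian moment bounds, (P2) and $v^*\Theta_2v\le N$ give
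$$\Lambda\le\frac2K\,\mathbb E\big[\|\Theta_2\|v^*\Theta_2v\big]\lesssim\frac{\omega_l^2}{\ln N},\qquad \sum_j\mathbb E\|Z_j\|^4\lesssim\frac{\mathbb E(v^*\Theta_2v)^2}K\lesssim\omega_l^2 .$$
Call $v$ *bad* if $\|(B'-\mathbb EB')v\|>\omega_l\tau/100$, and *good* otherwise. Then
$$\mathbb P(v\text{ is bad})\le N^{-\tau^2/C}+C\omega_l^{-2}\tau^{-4}.$$
The probability that more than half of $V_l$ is bad is at most twice this bound. The sum of these bounds over $l\le2000L\le\sqrt N$ tends to zero. So, with probability tending to one, at least half of every $V_l$ is good.

For good $v$, (P1) and $\|\Theta-\mathbb EB'\|\le N/K$ give $\|(B'-\omega_l^2)v\|\le\omega_l\delta_l/16$. Let $\Pi_l$ be the spectral projection of $B'$ on $I'_l$. Outside $I_l'$ we have $|x-\omega_l^2|\ge\omega_l\delta_l/4$, so $\|v-\Pi_lv\|\le1/4$. By orthonormality and (P3),
$$\operatorname{tr}\Pi_l\Theta_1\ge\sum_{v\text{ good}}(\Pi_lv)^*\Theta_1\Pi_lv\gtrsim|V_l|\,\omega_l^2 .$$

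Fix $\eta>0$. As $h$ is independent of $B'$, we may apply (5) with $\eta l^{-2}$ for each $l$. With probability at least $1-C\eta-o(1)$,
$$\|h\|^2\le1/\eta\qquad\text{and}\qquad\nu'(I'_l)\gtrsim\eta M\,l^{-3}\omega_l^{-2}\ \text{ for all }l.\tag{13}$$

*Step 2: passing from $B'$ to $B$.* For $0\le a\le1$, let $\nu_a$ be the spectral measure of $h$ for $B'+ahh^*$. Let $g>0$ be smooth with $|g'|\le g$. The Daleckii–Krein formula [16, Sec. V.3] gives
$$\frac d{da}\int g\,d\nu_a=\iint\frac{g(x)-g(x')}{x-x'}\,d\nu_a(x)\,d\nu_a(x').$$
The function $\ln g$ is 1-Lipschitz, and the logarithmic mean is at most the arithmetic mean. So the integrand has modulus at most $(g(x)+g(x'))/2$. Integrating in $a$ gives
$$\int g\,d\nu\ge e^{-\|h\|^2}\int g\,d\nu' .$$

By approximation, this also holds for $g=e^{-\operatorname{dist}(\cdot,I'_l)}$. On $[0,\infty)\setminus I_l$, this function is at most $e^{-\omega_l\tau/4}$. Hence
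$$\nu(I_l)\ge e^{-\|h\|^2}\nu'(I'_l)-\|h\|^2e^{-\omega_l\tau/4}.$$
On the event (13), the last term is negligible uniformly in $l$, because $l\le\omega_l$, $M\ge1$ and $\omega_l\ge\tau\to\infty$. Also $x\ge\omega_l^2/4$ on $I_l$. For a constant $c_\eta>0$, we obtain
$$\int_{I_l}x\,d\nu\ge c_\eta M\,l^{-3}\quad\text{for all }l.\tag{14}$$
Part (a) follows from Lemma 5 with $\mu=\nu$ and $t=1$, since $\eta$ was arbitrary.

*Step 3: the amplitude of the fading.* Let $t=\|W\|_F/\sqrt{NK}$. It is independent of the $\sigma$-field $\mathcal F$ generated by $W/t$ and the $\Theta_j$. The variable $NKt^2$ has the Gamma distribution of shape $NK$. So $t=1+O_P(1/N)$, and $t$ has density at most $CN$.

Let $\mu$ be the spectral measure of $h/t$ for $B/t^2$. It is $\mathcal F$-measurable, and
$$\int x\,g(x)\,d\nu(x)=t^4\int x\,g(t^2x)\,d\mu(x).$$
If (14) holds and $|t-1|\le1/(4\Omega)$, then $\mu$ satisfies (9) with $M_0=c_\eta M/2$. So (9), which is an event in $\mathcal F$, has probability at least $1-C\eta-o(1)$.

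Condition on $\mathcal F$ and assume (9). The precomputed list is now fixed. The exceptional sets of its members in Lemma 5 have total measure at most $N^{-2}$, so $t$ falls in one of them with probability $O(1/N)$. This proves (b). ∎

### F. Proof of Lemma 4

Write $\hat v(\xi)=\sum_kv_ke^{2\pi\mathrm ik\xi}$. Then $v^*\mathcal T(g)v=\int g|\hat v|^2$. The entries of $\mathcal T(g)v$ are Fourier coefficients of $g\hat v$, so
$$\|\mathcal T(g)v\|\le\min\{\|g\hat v\|_{L^2},\ \sqrt N\|g\hat v\|_{L^1}\}.\tag{15}$$

For integers $1\le q\le N/8$, define the unit vectors
$$v_q=\sqrt{8/(3N)}\,\big(\sin^2(\pi k/N)\,e^{-2\pi\mathrm ikq/N}\big)_{k=1}^N .$$
Each is a combination of three adjacent discrete Fourier vectors, so those with $q\in3\mathbb Z$ are orthonormal. Put $\xi_q=q/N$ and $\rho_q=\kappa\xi_q^{-1/2}$. Three summations by parts give
$$|\hat v_q(\xi)|\le C\sqrt N\,(1+N|\xi-\xi_q|)^{-3}.$$

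We estimate $\mathcal T(f-\rho_q)v_q$ by splitting the symbol into three ranges and using (6) and (15).

- On $J=[\xi_q/2,3\xi_q/2]$, we have $|f-\rho_q|\lesssim\rho_q|\xi-\xi_q|/\xi_q+\sqrt{\rho_q}$. The $L^2$ bound gives $C(\rho_q/q+\sqrt{\rho_q})$.
- On $\{|\xi|\ge\xi_q/2\}\setminus J$, we have $|f-\rho_q|\lesssim\rho_q$. The $L^2$ bound gives $C\rho_qq^{-5/2}$.
- On $\{|\xi|<\xi_q/2\}$, the $L^1$ bound gives $CNq^{-3}\rho_q\xi_q=C\rho_qq^{-2}$.

Therefore
$$\|(\Theta-\rho_q)v_q\|\le C\big(\rho_q/q+\sqrt{\rho_q}\big).\tag{16}$$

The same splitting gives $v_q^*\Theta_2v_q\lesssim\rho_q/\Delta_2$. By (7),
$$\|\Theta_2\|\le\min\{N,C\sqrt N/\Delta_2\}\lesssim N^{3/4}\Delta_2^{-1/2}.$$
Since $\mathbb E\Delta_2^{-3/2}<\infty$, we obtain
$$\mathbb E\big[\|\Theta_2\|v_q^*\Theta_2v_q\big]\lesssim\rho_qN^{3/4}.\tag{17}$$

If $q$ is large and $\xi_q$ is small, then $\|\hat v_q\|_{L^2(J)}\ge3/4$ and $f_1\gtrsim\rho_q$ on $J$. In that case
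$$u^*\Theta_1u\gtrsim\rho_q\quad\text{whenever }\|u-v_q\|\le1/4 .\tag{18}$$

Now put $q_l=\kappa^2N/\omega_l^4$, and define
$$\delta_l=\max\Big\{\tau,\frac{C_1\omega_l^5}N\Big\},\qquad V_l=\Big\{v_q:\ q\in3\mathbb Z,\ |q-q_l|\le\frac{q_l\delta_l}{400\,\omega_l}\Big\}.$$
Choose $C_1$ large and then $\varepsilon$ small. Since $\Omega^4\le\varepsilon^4N$, we have $\delta_l\le\omega_l$, and $q_l\ge\kappa^2\varepsilon^{-4}$ is large. Also $q_l/N\le\tau^{-4}\to0$. Since $q_l\delta_l/\omega_l\ge\kappa^2C_1$ is large,
$$|V_l|\gtrsim q_l\delta_l/\omega_l\gtrsim N/(l\,\omega_l^4).$$

For $v_q\in V_l$ we have
$$|\rho_q-\omega_l^2|\le\frac{\omega_l\delta_l}{400},\qquad \frac{\rho_q}q\le\frac{C\omega_l\delta_l}{C_1},\qquad \sqrt{\rho_q}\le\frac{2\omega_l\delta_l}\tau .$$
So (16), (17) and (18) give (P1), (P2) and (P3).

If $\Omega=\varepsilon(N/L)^{1/4}$, then $C_1\omega_l^5/N\le C_1\varepsilon^4\Omega/L\le\tau$, which is case (a). If $\Omega=\varepsilon(N/\ln N)^{1/4}$, then $C_1\omega_l^5/N\le C_1\varepsilon^4\omega_l^2/(\Omega\ln N)$, which gives (3). ∎

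### G. Proof of Theorem 4

Part 1 follows from Lemma 2 with $\beta=1$ and $s=\sigma^2$, exactly as in Section IV.

For part 2, let $\Theta$ be circulant, with the following eigenvalues indexed by integers $r$:

- $r^2/9$, with multiplicity $\lceil N/(2r^4)\rceil$, for $1\le r\le N^{1/3}$;
- $N\ln N/(9r^2)$, once each, for $\ln N\le r\le\sqrt N$;
- one common value in all remaining places, chosen so that $\operatorname{tr}\Theta=N$.

For large $N$, the first two groups fill at most $0.6N$ places and have sum at most $N/2$. So the common value lies in $[\frac12,\frac52]$, the diagonal entries of $\Theta$ equal 1, and $\|\Theta\|\le N/\ln N$. The third group has sum at least $N/2$, so (8) applies with $C_3=3$.

We use Lemma 3 with $M=\tau$. For adaptive weights take $\Omega=N^{1/3}/4$. For precomputed weights take $\Omega=(\varepsilon_0/600)\sqrt{N/\ln N}$. In both cases $\tau\to\infty$ by the assumption on $L$.

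If $\omega_l\le N^{1/3}/4$, let $\delta_l=\tau$. Let $V_l$ consist of the orthonormal eigenvectors of the first group with $|r/3-\omega_l|\le\tau/300$. Then (P1) holds, and $|V_l|\gtrsim\tau N/\omega_l^4$.

Larger $\omega_l$ occur only in the precomputed case. For these, put $r_l=\sqrt{N\ln N}/(3\omega_l)$. Let $V_l$ consist of the single eigenvector of the second group whose index is nearest to $r_l$. Its eigenvalue is within $2\omega_l^2/r_l$ of $\omega_l^2$. So (P1) holds with $\delta_l=\max\{\tau,200\,\omega_l/r_l\}$. This width is at most $\omega_l$ and satisfies (3). Moreover, $\omega_l^4/N\ge\omega_l/64\ge\tau/64$.

In both cases each $v\in V_l$ is an eigenvector with eigenvalue comparable to $\omega_l^2$. Thus (P2) follows from the bound on $\|\Theta\|$, and (P3) follows from $|v^*u|\ge3/4$.

Finally, normalize $p$ so that the denominator in (1) equals 1. Use (2) on $[0,\tau^2]$ and Cauchy–Schwarz beyond it:
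$$\Big|\int p\,d\nu\Big|\le\|h\|^2\sqrt{Y/\tau}+\|h\|/\tau .$$
Hence $\gamma(p)=O_P(1/\tau)$, uniformly over the admissible $p$. Substituting the two values of $\tau$ gives the two bounds. ∎
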